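# On the necessity of weak continuity for the existence of dynamic user equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the link models for which a dynamic route choice equilibrium is guaranteed to exist. Take any causal FIFO link model with bounded flow rates, positive and finite travel times, and exit times that are stable under uniformly small changes of the entry rate. Allow it to be combined with threshold links, whose delay is constant up to a critical volume and affine beyond it. We prove that an equilibrium exists in all such networks, for all bounded measurable demands of finite duration that cannot violate the rate bounds, if and only if the model is weakly continuous. Sufficiency is essentially known. Necessity rests on a realization theorem. One fixed network of threshold links, with many origin-destination pairs, reproduces exactly at equilibrium any continuous transformation of cumulative flow curves of bounded rate and duration, and the demand alone selects the transformation.

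---

A model of dynamic route choice joins Wardrop's principle to a link model, that is, to a rule that converts the entry rate of a link into exit times. Many rules are in use: volume-delay functions ([6] [15]), point queues, kinematic waves, and rules in which travel time responds to flow rates ([2]). They are usually screened by physical requirements such as causality and FIFO ('First-In-First-Out'). For traffic assignment one must also know which of them guarantee that an equilibrium exists.

Zhu and Marcotte [17] proved existence for volume-delay links under a strong FIFO condition. Their key step is *weak continuity*: weak convergence of entry rates forces convergence of travel times. Later existence theorems for point queues ([3] [10]), kinematic waves ([1]) and abstract link models ([8] [14]) all prove or assume a property of this kind. These results give sufficient conditions. They leave open the possibility that only the fixed point method needs weak continuity, and that a finer use of causality and FIFO would reach other models.

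We show that this is not so. Among the link models of Definition 1.1, the weakly continuous ones form the largest class that contains the threshold links and guarantees an equilibrium (Theorem 4.1). Two copies of any other model, placed among threshold links in one fixed acyclic graph, destroy existence for some bounded demand. This happens, for instance, when the travel time $\sigma$ relaxes towards its BPR value according to $\sigma'=1+0.15u^4-\sigma$, with entry rate $0\le u\le 1$. That link is causal and satisfies strong FIFO with modulus $0.85$. Characterizations of this form are known for weighted congestion games [11] and for markets with indivisible goods [9]. We know of none in the literature on dynamic traffic assignment.

The main tool is of independent interest. On one fixed network of threshold links, the equilibrium flow on a path can be an arbitrary weakly continuous function of the demand of another pair, within fixed bounds on rate and duration (Theorem 3.1). Consequently, every nonempty compact metrizable space is homeomorphic to the equilibrium set of one fixed network, for a suitable demand (Theorem 4.2). Multiple dynamic equilibria were exhibited by Iryo [12], and finite-dimensional universality theorems are known for games [5] and exchange economies [13]. We borrow from the theory of games, notably [4], the idea of letting indifferent agents perform arithmetic. Here the operands are whole functions of time, and a finite network performs infinitely many exact operations in a bounded period.

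Our networks have many origin-destination pairs, and their demands may have infinitely many jumps. The flat part of the threshold delay function is used in an essential way, so we make no claim for test networks made only of affine links or point queues. Spillback, departure time choice and approximate equilibria are not considered.

Section 1 states the model and Section 2 recalls why weak continuity suffices. Section 3 proves the realization theorem and Section 4 the characterization. Section 5 turns it into an explicit test for rate-dependent models.

## 1 Formulation of the network system for a general link model

Time ranges over $\mathbb R$. Let $\Omega(B)$ be the set of measurable rates $u:\mathbb R\to[0,B]$ with bounded support. The *count* of $u$ is $U(t)=\int_{-\infty}^t u$. For rates in $\Omega(B)$ supported in a common compact interval, weak convergence in $L^2$ is equivalent to uniform convergence of the counts, and every sequence has a convergent subsequence. We write $\|\cdot\|$ for the uniform norm, $x^\pm=\max\{\pm x,0\}$, and $\operatorname{med}$ for the median of three numbers.

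**Definition 1.1** *A link model with entry bound $B$ assigns to each $u\in\Omega(B)$ a continuous exit time function $\tau[u]:\mathbb R\to\mathbb R$, subject to the following conditions.*

*(A1) FIFO with bounded exit rate. For some constant $C>0$, all $u$ and all $t\le t'$,*
$$U(t')-U(t)\le C\,\big(\tau[u](t')-\tau[u](t)\big).$$

*(A2) Causality. The value $\tau[u](t)$ depends only on the restriction of $u$ to $(-\infty,t]$.*

*(A3) Positive and finite travel times. The difference $\tau[u](t)-t$ is bounded below by a positive constant, and above by a finite nondecreasing function of $\int u$.*

*(A4) Stability. If $u_k,\tilde u_k$ are supported in a compact interval $I$ and $\|u_k-\tilde u_k\|\to0$, then $\tau[u_k]-\tau[\tilde u_k]\to0$ uniformly on $I$.*

The strong FIFO condition of [17], with modulus $\gamma$, implies (A1) with $C=B/\gamma$. In every link model $\tau[u]$ is nondecreasing and onto. The equation $V(\tau[u](t))=U(t)$ therefore defines an *exit count* $V$, whose rate is at most $C$.

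**Definition 1.2** *A link model is weakly continuous if $\tau[u_k]\to\tau[u]$ uniformly on $I$ whenever $u_k\rightharpoonup u$ and all these rates are supported in a compact interval $I$.*

By compactness, weak continuity implies (A4).

A *network* is a finite directed graph with a link model on each link $a$, with entry bound $B_a$, and a finite set of origin-destination pairs. For a pair $r$, let $P_r$ be the set of all its simple paths, assumed nonempty. An *instance* is a network together with bounded measurable demands $Q_r\ge0$ of bounded support. Its feasible set is
$$\Lambda=\Big\{h=(h_p):\ h_p\ge0,\ \sum_{p\in P_r}h_p=Q_r\ \text{ a.e. for all } r\Big\}.$$

A *loading* of $h\in\Lambda$ is a family of counts $U_a^p$, $a\in p$, with three properties:

- the total rate $u_a=\sum_p (U_a^p)'$ belongs to $\Omega(B_a)$;
- on the first link of $p$, the count $U_a^p$ is that of $h_p$;
- with $\tau_a=\tau_a[u_a]$, consecutive links $a,a'$ of $p$ satisfy
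$$U_{a'}^p(\tau_a(t))=U_a^p(t).\tag{1}$$

There is at most one loading. Indeed, two loadings both vanish before some instant. If they agree up to time $t$, then (A2), (A3) and (1) make them agree for a further fixed positive duration.

An instance is *admissible* if every $h\in\Lambda$ has a loading. This says that no route choice drives a link beyond its entry bound. The traversal time of $p=(a_1,\dots,a_n)$ is then
$$S_p(t,h)=\tau_{a_n}\circ\dots\circ\tau_{a_1}(t)-t .$$

**Definition 1.3** *A vector $h\in\Lambda$ is an equilibrium if, for all $r$, all $p,q\in P_r$ and almost all $t$,*
$$S_p(t,h)>S_q(t,h)\ \Rightarrow\ h_p(t)=0.\tag{2}$$

## 2 The network system under weak continuity

The results of this section are essentially known. We prove them in the form that we need.

### 2.1 Volume-delay links

The next lemma is a Lipschitz version of Theorems 3.2 and 5.2 of [17].

**Lemma 2.1** *Let $D:[0,\infty)\to(0,\infty)$ be nondecreasing with Lipschitz constant $\alpha$, and let $\alpha B<1$. For each $u\in\Omega(B)$ there is a unique count $V\le U$ of rate at most $B$ such that*
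$$\tau(t)=t+D\big(U(t)-V(t)\big),\qquad V(\tau(t))=U(t).\tag{3}$$
*This defines a weakly continuous link model, which satisfies strong FIFO with modulus $1-\alpha B$.*

**Proof** We have $V=0$ before the support of $u$. Suppose that $V$ has been determined up to time $s$. Taking increments over any interval that ends by time $s$, we get $\Delta(U-V)\ge\Delta U-B\Delta t$, and the right-hand side is nonpositive. Hence
$$\Delta\tau\ \ge\ (1-\alpha B)\Delta t+\alpha\Delta U\ \ge\ \Delta U/B.\tag{4}$$
So $\tau$ is continuous and strictly increasing up to $s$. The formula $V=U\circ\tau^{-1}$ then determines $V\le U$, with rate at most $B$, up to $\tau(s)\ge s+D(0)$. Induction gives existence, uniqueness, strong FIFO and (A1)–(A3).

If $U_k\to U$ uniformly, any limit of a subsequence of $V_k$ solves (3) for $U$. By uniqueness $V_k\to V$, and so $\tau[u_k]\to\tau[u]$. □

**Definition 2.1** *A threshold link is a link of Lemma 2.1 with $D(x)=\beta+\alpha(x-x_0)^+$, where $\beta>0$, $\alpha\ge0$, $x_0\ge0$ and $\alpha B<1$. It is a connector if $\alpha=0$.*

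The entry bound of a connector will always be taken large enough to play no role.

### 2.2 Sufficiency of weak continuity

**Theorem 2.1** (compare [8] [14] [17]) *If an instance is admissible and all its links are weakly continuous, its set of equilibria is nonempty and weakly compact.*

**Proof** The set $\Lambda$ is convex, and it is compact and metrizable in the weak topology of $L^2$. By (A3), the rates of all loadings are supported in one compact interval.

Let $h_k\rightharpoonup h$. Along a subsequence, all counts of the loadings converge uniformly. By weak continuity, the exit time functions converge locally uniformly to those of the limiting rates. Equation (1) passes to the limit, which is therefore the loading of $h$. It follows that $S_p(\cdot,h_k)\to S_p(\cdot,h)$ locally uniformly along the whole sequence.

Thus $\langle S(h),y\rangle=\sum_p\int S_p(t,h)y_p(t)\,dt$ is jointly continuous on $\Lambda\times\Lambda$. The correspondence $h\mapsto\arg\min_{y\in\Lambda}\langle S(h),y\rangle$ has a closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a nonempty compact set of fixed points [7]. These fixed points are the solutions of (2). □

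## 3 Realization of continuous operators by network equilibria

The networks of this section consist of *stations*, which are links with pairwise disjoint end nodes, and of connectors. Each pair has its own origin and destination, and one or two designated paths called *routes*. A route is specified by the stations that it visits, and is completed by connectors that belong to no other route. Each station has its own *clock*, a translate of real time.

### 3.1 Signals and relays

A *signal* is a Lipschitz function on $[0,1]$ that vanishes at $0$.

**Definition 3.1** *Let $b_0\le b_1$ be bounded measurable functions on $[0,1]$, called slope bounds. A signal $y$ tracks a signal $z$ if, almost everywhere,*
$$b_0\le y'\le b_1,\qquad y'=b_0\ \text{ where } y>z,\qquad y'=b_1\ \text{ where } y<z.$$

**Lemma 3.1** *For given slope bounds, at most one signal tracks $z$. If $b_0\le z'\le b_1$, this signal is $z$.*

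**Proof** Let $y$ and $\tilde y$ track $z$. Where $y>\tilde y$, either $y>z$ or $\tilde y<z$, so $y'\le\tilde y'$ almost everywhere on that set. Hence $(y-\tilde y)^+$ is nonincreasing and vanishes. By symmetry $y=\tilde y$. The second statement is immediate. □

The next device lets one stream of vehicles act on another without being affected in return. A *relay* is a station with delay function
$$D^*(x)=6+(x-1)^+ .$$
It has two parameters, a number $c\in\{0,\frac12\}$ and a signal $g$, and two auxiliary pairs that visit no other station. All times below refer to its clock.

- The *captive pair* has one route. Its vehicles enter the relay at rate $\frac12-c$ during $[-7,-6]$, at rate $(g'(t+6))^-$ during $[-6,-5]$, and at rate $(g'(t))^+$ during $[0,1]$.
- The *levelling pair* has demand rate $\frac12$, timed to reach the relay during $[-4,-1]$. Its second route is a single connector, which ties with the first route when the relay takes time $13/2$.

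The other users are *writers*, who enter during $[-6,-4]$, and *readers*, who enter during $[0,1]$. For $t\in[0,1]$, let $E(t)$ be the number of writers that have entered by time $t-6$, and let $H(t)$ be the number of readers that have entered by time $t$.

**Lemma 3.2** *Assume that the entry bound is respected and that the total mass entering by time $-4$ is at most $1$. Then the travel time is $6$ at all entry times up to $-4$. Exactly one flow of the levelling pair satisfies (2). With this flow, the travel time at entry time $t\in[0,1]$ is*
$$6+\big(c+g(t)+H(t)-E(t)\big)^+.\tag{5}$$

**Proof** Up to time $-4$ the volume $x=U-V$ is at most $1$. Hence $\tau(t)=t+6$ for $t\le-4$, and $V(t)=U(t-6)$ for $t\le2$. In particular, nobody leaves before time $-1$.

On $[-4,-1]$, therefore, $x'$ is the levelling flow into the relay. Condition (2) says that it equals $\frac12$ where $x<\frac32$ and $0$ where $x>\frac32$. This is equivalent to
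$$x(t)=\min\{x(-4)+\tfrac12(t+4),\ \tfrac32\},$$
so $U(-1)=\frac32$. For $t\in[0,1]$ we obtain
$$U(t)=\tfrac32+\int_0^t(g')^++H(t),\qquad V(t)=\tfrac12-c+\int_0^t(g')^-+E(t).$$
Subtraction gives (5). □

### 3.2 Cells and programs

**Definition 3.2** *An expression is built from signals by finitely many of the operations*
$$v+w,\quad -w,\quad w/2,\quad \max\{v,w\},\quad \min\{v,w\},\quad w(t/2),\quad w(\min\{2t,1\}).$$
*A program has finitely many inputs, which are nondecreasing 1-Lipschitz signals, finitely many prescribed signals, called constants, and finitely many unknown signals, called registers. Each register has slope bounds and a target, which is an expression in the inputs, constants and registers. A solution is a choice of the registers in which each one tracks its target.*

Targets may refer to registers cyclically. Medians and absolute values are expressions.

**Proposition 3.1** *For every program there are a number $\epsilon>0$ and an instance on an acyclic network of threshold links with the following properties.*

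*(i) Each input $w$ is represented by a pair with a single path. Its only station is a relay, on which it writes with $E=\epsilon w$. No other demand depends on the inputs.*

*(ii) Each register $y$ is represented by a pair with two paths, whose flows are $\epsilon(y'-b_0)$ and $\epsilon(b_1-y')$. If $y$ occurs in no target, the first path has no station.*

*(iii) The instance is admissible. It remains so if the input streams are replaced by any streams of rate at most $\epsilon$ and mass at most $\epsilon$.*

*(iv) At every equilibrium the registers solve the program. Together with the inputs, they determine all path flows.*

*The network and $\epsilon$ depend only on the form of the expressions and on a common bound for the slope bounds and the Lipschitz constants of the constants.*

**Proof** *Step 1: cells.* A *cell* with slope bounds $b_0,b_1$ is a pair with two routes and demand $\epsilon(b_1-b_0)$ during a unit interval. We index its departures by $t\in[0,1]$. Its feasible flows are
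$$h_1=\epsilon(y'-b_0),\qquad h_2=\epsilon(b_1-y'),$$
where the *state* $y$ is any signal with $b_0\le y'\le b_1$.

Route 2 reads one relay and visits no other station. Route 1 may write on any number of relays, and may read one. Each relay is read by exactly one route. There are three kinds of cell.

| Cell | Route 1 | Relay read by route 1 | Relay read by route 2 |
|---|---|---|---|
| tracker with signal $f$ | writes | none | $c=\frac12,\ g_0=\epsilon f$ |
| rectifier | writes, then reads | $c=\frac12,\ g_0=0$, no writer | $c=0,\ g_0=0$ |
| dilator with $\rho=2^{\pm1/4}$ | reads, then writes | $c=\frac12,\ g_0=(\rho-1)t$ | $c=\frac12,\ g_0=(\rho-1)t$ |

Put $J(t)=\int_0^t b_0$ for a tracker or rectifier, and $J(t)=\int_0^{\min\{t/\rho,1\}}b_0$ for a dilator. The *output* of a cell is the signal $w$ such that the cell contributes $\epsilon(w-J)$ to $E$ on the relays where it writes. For an input stream we put $J=0$.

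The parameter $g$ of a relay is
$$g=g_0+\epsilon\int_0^t b_0-\epsilon\sum J\qquad\text{or}\qquad g=g_0-\epsilon\int_0^t b_1-\epsilon\sum J,$$
according as it is read by route 1 or by route 2. Here $b_0,b_1$ belong to the reader, and the sum is over the writers. Expression (5) then becomes
$$6+\big(c+g_0\pm\epsilon y-\epsilon w\big)^+,\tag{6}$$
where $y$ is the reader's state, $w$ is the sum of the writers' outputs, and the sign is $+$ for route 1.

Let $w$ denote this sum on the relay of route 2, and $\tilde w$ the sum on the relay of route 1. Step 5 will establish the following rules at equilibrium.

(R1) The state of a tracker tracks $f-w$, and its output is its state.

(R2) The state of a rectifier tracks $\frac12(-w)^+$, and its output is its state.

(R3) The state $y$ of a dilator tracks $\frac12(\tilde w-w)$. If $y=\tilde w$, its output is $y(\min\{t/\rho,1\})$.

*Step 2: wiring.* When tracking is exact, these rules generate all expressions. Trackers give constants, negatives and sums. Rectifiers give $\frac12w^+$, and then
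$$w/2=\tfrac12w^+-\tfrac12(-w)^+,\qquad \max\{v,w\}=v+(w-v)^+,\qquad \min\{v,w\}=v-(v-w)^+.$$
A dilator fed with $\tilde w=v$ and $w=-v$ gives $v(\min\{t/\rho,1\})$. Four such stages give either change of time in Definition 3.2.

Receive each input by two successive trackers with $f=0$, so that it can be reused. Build each target from cells in the manner just described, without feedback. Represent each register by a tracker with $f=0$ and its own slope bounds, fed with the negative of its target. Finally, insert two trackers with $f=0$ in series, called *buffers*, into every connection, including those from the input streams.

All cells other than registers receive the slope bounds $-L,L$. We choose $L$ larger than the Lipschitz constants of all the intermediate expressions. This is possible because the registers, inputs and constants have known Lipschitz bounds.

*Step 3: paths and timing.* Call a route *long* if it visits at least two stations. A long route is route 1 of a cell that is not a buffer. It visits relays of first buffers, on which it is the only writer, and possibly its own relay, on which only second buffers write. Hence no station lies on two long routes.

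Divide the stations into *groups*: one for each long route, and a singleton for each remaining station. Connectors between stations stay within a group and follow its order, so the graph is acyclic.

The two routes of a cell never meet the same group. For a first buffer, the station of route 1 is a singleton that route 2 does not visit. For every other cell, the station of route 2 is a singleton that route 1 does not visit.

A path that starts along a route stays in the group of that route. It can reach the destination only by the last connector of the same route, so it coincides with that route. Thus the routes are the only paths.

Set the clocks along each group far apart, in visiting order, and let every pair depart early enough. Count $6$ as the *nominal* time of a written relay, and $6+c$ as that of a read relay. Choose the connector lengths so that, with nominal times, the vehicle of index $t$ reaches each relay it writes on at clock time $t-6$, and the relay it reads at clock time $t$. Choose the last connectors so that the two routes of a cell have the same nominal length.

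*Step 4: admissibility.* Give each relay the entry bound $\frac34$. By (4), a relay multiplies the rate of a route by at most $4$. Hence, for every feasible $h$, the routes that are not auxiliary bring to each relay a total rate and a total mass that are $O(\epsilon)$. The implied constants depend only on the wiring and the Lipschitz bounds. Since $|\rho-1|<\frac15$, we also have $|g'|\le\frac15+O(\epsilon)$.

Fix $\epsilon$ so small that this rate is at most $\frac14$, this mass is at most $\frac16$, and $|g'|\le\frac13$. The auxiliary pairs bring a rate of at most $\frac12$. As the graph is acyclic, a loading can now be constructed link by link. This proves (iii).

For every feasible $h$, the mass entering a relay by clock time $-4$ is at most $\frac12+\frac13+\frac16=1$. Moreover, when $c=\frac12$, the quantity in parentheses in (5) lies in $[0,1]$.

*Step 5: equilibrium.* Consider an equilibrium, and go through each group in order. All users reach the first station on schedule, so Lemma 3.2 applies to it. A writer spends its nominal time in a relay and therefore stays on schedule.

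The only route that visits a station after reading is route 1 of a dilator. Its exit time from the relay it reads is increasing in $t$, equals $13/2$ at $t=0$, and is at most $8$ at $t=1$. It therefore reaches each later relay during $[-6,-4]$. So Lemma 3.2 applies to all relays.

By (6), the quantity $(S_1-S_2)/\epsilon$ equals
$$y-f+w,\qquad y-(-y-w)^+,\qquad 2y-\tilde w+w$$
for a tracker, a rectifier and a dilator respectively. Each is strictly increasing in $y$ and vanishes at the value stated in (R1)–(R3). Thus (2) is exactly the tracking condition.

Trackers and rectifiers write on schedule, so their output is their state. For a dilator with $y=\tilde w$, formula (6) shows that the vehicle of index $t$ is late by $(\rho-1)t$. It writes at clock time $\rho t-6$, which gives the output in (R3).

Now take the register states as given, and apply Lemma 3.1 successively along each expression. Every cell other than a register has exactly its intended state. Hence each register tracks its target. The remaining flows are either captive or determined by Lemma 3.2. This proves (iv). □

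### 3.3 A program for an arbitrary continuous operator

Let $K$ be the compact convex set of nondecreasing 1-Lipschitz signals, with the uniform norm. On $K^m$ we use the maximum of the norms. Put $\ell=1/16$.

A stream *carries* $\phi\in K$ if it is confined to a designated time window of length $\ell$, and its count at time $\ell s$ after the start of the window is $\epsilon\ell\phi(s)$. Thus $K$ represents all rates bounded by $\epsilon$ on that window, with the weak topology.

**Theorem 3.1 (realization)** *For each $m\ge1$ there are a number $\epsilon>0$ and an acyclic network $\mathcal N_m$ of threshold links, whose pairs include $m$ input pairs with one path each and $m$ output pairs with two paths each, such that the following holds.*

*For every continuous $F:K^m\to K^m$, the demands of the pairs other than the inputs can be chosen so that, whenever the input demands carry $\phi\in K^m$, the instance is admissible and has exactly one equilibrium. In this equilibrium the first paths of the output pairs carry $F(\phi)$.*

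**Proof** We divide $(0,1]$ into infinitely many blocks and copy the input into each of them. Each block tests whether the input lies in a given ball. If it does, the block moves a candidate output a little towards the value of $F$ at the centre. Repeating every test infinitely often will force the candidate to be exact.

*Blocks.* The $n$th *block* of a signal $y$ is
$$y^{(n)}(s)=2^{n+4}\,y\big(2^{-n-4}(8+s)\big),\qquad 0\le s\le8,\quad n\ge0.$$
It describes $y$ on $[2^{-n-1},2^{-n}]$ and has the same slopes. Any sequence of functions on $[0,8]$ that vanish at both ends and have a common Lipschitz constant is the block sequence of a signal. The expressions
$$y^\downarrow(t)=\tfrac12y(\min\{2t,1\}),\qquad y^\uparrow(t)=2y(t/2)$$
do not increase Lipschitz constants, and they satisfy
$$(y^\downarrow)^{(0)}=8y(1),\qquad (y^\downarrow)^{(n+1)}=y^{(n)},\qquad (y^\uparrow)^{(n)}=y^{(n+1)}.$$

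Let $\pi(s)=(1-|s-1|)^+$. For $\psi\in K$, put $\hat\psi(s)=\min\{\psi(\min\{s,1\}),\pi(s)\}$ for $s\ge0$, and $\hat\psi(s)=0$ for $s<0$. Then $\hat\psi$ is 1-Lipschitz, equals $\psi$ on $[0,1]$, and lies between $0$ and $\pi$. The map $\psi\mapsto\hat\psi$ preserves uniform distances. Let $\chi$ be the 1-Lipschitz function equal to $1$ on $[3,5]$ and to $0$ outside $[2,6]$.

*Constants.* For each integer $j\ge1$, choose $r\in(0,1]$ such that $\|\phi-\xi\|<r$ implies $\|F(\phi)-F(\xi)\|\le1/j$. Cover $K^m$ by finitely many open balls of radius $r$, and form the triple $(\xi,r,1/j)$ for each centre $\xi$. List all these triples in a sequence $(\xi_n,r_n,\eta_n)_{n\ge0}$ in which each occurs infinitely often. Then
$$\|\phi-\xi_n\|<r_n\ \Rightarrow\ \|F(\phi)-F(\xi_n)\|\le\eta_n.\tag{7}$$
For $i=1,\dots,m$, define constants by their blocks:
$$\Pi^{(n)}=\pi,\qquad \tilde\Pi^{(n)}(s)=\pi(s-3),\qquad \Xi_i^{(n)}=\widehat{\xi_{n,i}},\qquad R^{(n)}=r_n\chi,$$
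$$\underline\Gamma_i^{(n)}(s)=\widehat{F_i(\xi_n)}(s-3)-\eta_n\chi(s),\qquad \overline\Gamma_i^{(n)}(s)=\widehat{F_i(\xi_n)}(s-3)+\eta_n\chi(s).$$
All of them are 2-Lipschitz, whatever $F$ is.

The input $w_i$ vanishes on $[0,\frac12]$ and has $w_i^{(0)}(s)=\phi_i(\min\{s,1\})$. This corresponds to a stream carrying $\phi_i$. We now list the registers and determine their values in any solution.

*(a) Copying the input.* The register $X_i$ has slope bounds $-1,1$ and target
$$\operatorname{med}(0,\ X_i^\downarrow+w_i,\ \Pi).$$
Since $X_i^\downarrow$ is constant on $[\frac12,1]$ and $w_i$ is constant on $[0,\frac12]$, the target is 1-Lipschitz. By Lemma 3.1, $X_i$ equals it. In particular $X_i(1)=0$, so $X_i^{(0)}=\hat\phi_i$. Induction gives $X_i^{(n)}=\hat\phi_i$ for all $n$.

*(b) Measuring distances.* The register $Z$ has target $e=\max_i|X_i-\Xi_i|$. In every block its slope bounds are $0,2$ for $s<7$ and $-1,0$ for $s>7$. The function $e^{(n)}$ is 2-Lipschitz, is supported in $[0,2]$, and has maximum $\|\phi-\xi_n\|\le1$. Consider the signal with blocks
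$$\max_{s'\le s}e^{(n)}(s')\quad(s\le7),\qquad \big(\|\phi-\xi_n\|-(s-7)\big)^+\quad(s\ge7).$$
It obeys the slope bounds, is never below $e$, and has the lowest permitted slope wherever it exceeds $e$. By Lemma 3.1 it is $Z$. Hence, on the interval $[3,5]$ of block $n$, the expression $\Delta=(R-Z)^+$ has the constant value
$$d_n=\big(r_n-\|\phi-\xi_n\|\big)^+ .$$

*(c) Producing the value.* The register $Y_i$ has slope bounds $-1,1$ and target
$$\operatorname{med}\Big(0,\ \operatorname{med}\big(Y_i^\uparrow-\Delta,\ \operatorname{med}(\underline\Gamma_i,Y_i^\uparrow,\overline\Gamma_i),\ Y_i^\uparrow+\Delta\big),\ \tilde\Pi\Big).\tag{8}$$
In each block, this target vanishes outside $[3,5]$, and on $[3,5]$ all its arguments are 1-Lipschitz. So it is 1-Lipschitz, and $Y_i$ equals it.

Fix $s\in[3,5]$, and write
$$y_n=Y_i^{(n)}(s),\qquad y^*=\widehat{F_i(\phi)}(s-3),\qquad I_n=\big[\underline\Gamma_i^{(n)}(s),\ \overline\Gamma_i^{(n)}(s)\big].$$
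Both $y_n$ and $y^*$ lie in $[0,\pi(s-3)]$. The two inner medians of (8) move $y_{n+1}$ towards $I_n$ by the amount $\min\{d_n,\operatorname{dist}(y_{n+1},I_n)\}$. If $d_n>0$, then $y^*\in I_n$ by (7). The result therefore always lies between $y_{n+1}$ and $y^*$, and the outer median has no effect. Thus
$$|y_{n+1}-y^*|=|y_n-y^*|+\min\{d_n,\operatorname{dist}(y_{n+1},I_n)\}.\tag{9}$$

Suppose that $|y_k-y^*|=\theta>0$ for some $k$. By (9), $|y_n-y^*|\ge\theta$ for all $n\ge k$. Choose a listed triple $(\xi,r,\eta)$ with $\|\phi-\xi\|<r$ and $\eta\le\theta/4$. At each of its infinitely many occurrences $n\ge k$, the interval $I_n$ contains $y^*$ and has length at most $\theta/2$. The last term of (9) is then at least $\min\{r-\|\phi-\xi\|,\theta/2\}$. This contradicts $|y_n-y^*|\le1$. Hence
$$Y_i^{(n)}(s)=\widehat{F_i(\phi)}(s-3)\qquad\text{for all } n \text{ and } s.$$

*(d) The output.* The register $O_i$ has target $Y_i$. Its slope bounds are $0,1$ on the interval $[3,4]$ of block $0$, and $0,0$ elsewhere. By Lemma 3.1 it is zero before this interval, equals $Y_i$ on it, and is constant afterwards. Its pair has demand $\epsilon$ on a window of length $\ell$, and its first path carries $F_i(\phi)$.

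The program thus has at most one solution. Its form and its Lipschitz bounds do not depend on $F$, so Proposition 3.1 gives a fixed network $\mathcal N_m$ and a fixed $\epsilon$. An equilibrium exists by Lemma 2.1 and Theorem 2.1. By Proposition 3.1(iv), it is unique and has the stated outputs. □

We shall attach $\mathcal N_m$ to other links in two ways. First, the stream that writes on an input relay may come from elsewhere. Second, the first route of an output pair, which has no station, may be led through a station where its travel time is constant. Departure times and connector lengths are then readjusted as in Step 3 of Proposition 3.1. For given streams at the input relays, neither change affects the loading of the relays or the differences $S_1-S_2$.

## 4 The existence problem

### 4.1 Two consequences of discontinuity

Given $t_0$, $0<\delta<B$ and $\mu>0$, let $\mathcal U$ be the set of counts whose rate is zero before $t_0$, lies in $[\delta,B]$ from $t_0$ until the count reaches $\mu$, and is zero afterwards.

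**Lemma 4.1** *If a link model is not weakly continuous, then $t_0,\delta,\mu$ can be chosen so that the map $U\mapsto V$ from entry count to exit count is discontinuous on $\mathcal U$ for the uniform norm.*

**Proof** Let $u_k\rightharpoonup u$ violate Definition 1.2 on $I$. On a compact interval, pointwise convergence of nondecreasing functions to a continuous function is uniform. So there is $t_*\in I$ such that, along a subsequence, $|\tau[u_k](t_*)-\tau[u](t_*)|$ is bounded away from zero. Enlarge $I=[t_0,t_1]$ so that $t_*$ is interior.

Replace $u_k$ by $(1-\delta/B)u_k+\delta\mathbf 1_I$, and do the same for $u$. By (A4), the gap at $t_*$ persists if $\delta$ is small. Choose $\mu$ strictly between $U(t_*)$ and $U(t_1)$, and cut each rate off when its count reaches $\mu$. For large $k$ the cut falls between $t_*$ and $t_1$, so the gap persists by (A2). We now have $U_k\to U$ in $\mathcal U$.

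Suppose that $V_k\to V$ uniformly. By (A3), a subsequence of $\tau[u_k](t_*)$ converges to some $s\ne\tau[u](t_*)$. Then
$$V(s)=\lim V_k\big(\tau[u_k](t_*)\big)=\lim U_k(t_*)=V\big(\tau[u](t_*)\big).$$
But $U$ is strictly increasing near $t_*$, and so is the continuous function $\tau[u]$, by (A1). Hence the nondecreasing function $V$ is strictly increasing near $\tau[u](t_*)$, a contradiction. □

A discontinuous map may behave like $\sin(1/\lambda)$ and have no jump. Two copies of the map allow us to produce one.

**Lemma 4.2** *If $\Psi:K\to K$ is not continuous, there is a continuous $F:K^2\to K^2$ for which the equation*
$$(\phi_1,\phi_2)=F\big(\Psi(\phi_1),\Psi(\phi_2)\big)\tag{10}$$
*has no solution.*

**Proof** Take $\phi^k\to\phi^\infty$ with $\|\Psi(\phi^k)-\Psi(\phi^\infty)\|\ge\theta>0$ for all $k\ge1$. For $i=1,2$, define $q_i:[0,1]\to K$ by
$$q_i(0)=\phi^\infty,\qquad q_i=\phi^k\ \text{ on }\big[\tfrac1{k+1},\tfrac1k\big]\ \text{ for } k\equiv i \pmod 2 .$$
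Put $q_2=\phi^2$ on $[\frac12,1]$, and interpolate affinely on the remaining intervals. Both curves are continuous. For every $\lambda>0$, at least one of $q_1(\lambda),q_2(\lambda)$ is a term $\phi^k$. Set
$$\lambda(\psi_1,\psi_2)=\Big(1-\theta^{-1}\max_i\|\psi_i-\Psi(\phi^\infty)\|\Big)^+,\qquad F=(q_1\circ\lambda,\ q_2\circ\lambda).$$
Consider a solution of (10), and let $\lambda=\lambda(\Psi(\phi_1),\Psi(\phi_2))$. If $\lambda=0$, then $\phi_1=\phi_2=\phi^\infty$, which gives $\lambda=1$. If $\lambda>0$, then some $\phi_i$ is a term $\phi^k$, which gives $\lambda=0$. □

### 4.2 A necessary and sufficient condition

**Theorem 4.1 (characterization of existence)** *There is an acyclic graph $G^*$, with fixed origin-destination pairs and two marked links, such that the following statements are equivalent for every link model $\mathcal M$ satisfying (A1)–(A4).*

*(i) $\mathcal M$ is weakly continuous.*

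*(ii) On any graph, every admissible instance in which each link follows either $\mathcal M$ or a weakly continuous model has an equilibrium.*

*(iii) Every admissible instance on $G^*$ in which the marked links follow $\mathcal M$ and all other links are threshold links has an equilibrium.*

**Proof** Theorem 2.1 shows that (i) implies (ii), and Lemma 2.1 shows that (ii) implies (iii). Suppose that (i) fails. We construct an admissible instance without equilibrium, on a graph that does not depend on $\mathcal M$.

*Units.* Take $\mathcal U$ from Lemma 4.1, and $\mathcal N_2$ and $\epsilon$ from Theorem 3.1. The class of threshold links is invariant under changes of the units of time and mass. Choose the unit of time so that $T=\mu/\delta\le\ell$ and so that, for every entry count in $\mathcal U$, all vehicles leave by time $t_0+\ell$. This is possible by (A3). Then choose the unit of mass so that $B\le\epsilon$ and $C\le\epsilon$. Put
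$$\kappa=\frac{\epsilon}{1-\delta/B}.$$
Since $B<\epsilon+\delta$, we have $\epsilon+\delta<\kappa$.

*The network.* For $i=1,2$, add to $\mathcal N_2$ a marked link that follows $\mathcal M$, and a further relay called a *modulator*. In the modulator and its auxiliary pairs, mass is measured in units of $\kappa$. Its delay function is thus $D^*(x/\kappa)$. Its entry bound is $\max\{\epsilon+\delta,\kappa/2\}<\kappa$, and its parameters are
$$c=\tfrac12,\qquad g(t)=-\delta\min\{t,T\}/\kappa.$$

Let the first route of the $i$th output pair write on the $i$th modulator during $[-6,-6+\ell]$. Replace the $i$th input pair by a *probe*: a pair with one route and demand $\delta$ during an interval of length $T$. The probe reads the modulator during $[0,T]$, crosses the marked link, and then writes on the $i$th input relay.

Choose the connectors of the probe so that:

- a vehicle entering the modulator at clock time $0$, and spending $13/2$ there, reaches the marked link at time $t_0$;
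- a vehicle leaving the marked link at time $t_0$ would reach the input relay at the start of the input window.

The three stations of each probe form one group. As in Step 3 of Proposition 3.1, the graph is acyclic and the routes are its only paths. This graph is $G^*$.

*Admissibility.* Let $h$ be feasible, and let the first route of the $i$th output pair carry $\phi_i$. The entry bound of the modulator is respected, and the mass that enters it by time $-4$ is at most $(\epsilon+\delta)\ell<\kappa$. The output route therefore spends exactly $6$ there.

On $[0,T]$, the term $g$ cancels the probe's own contribution to the volume. By the computation in Lemma 3.2, the probe vehicle of index $t\in[0,T]$ leaves the modulator at clock time
$$t+6+\Big(c'-(1-\delta/B)\,\ell\,\phi_i(t/\ell)\Big)^+ .\tag{11}$$
The constant $c'$ depends on $h$, and equals $\frac12$ when the levelling pair satisfies (2).

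The slope of (11) lies in $[\delta/B,1]$. Hence the probe enters the marked link at a rate in $[\delta,B]$, and leaves it at a rate of at most $C\le\epsilon$. Its mass is $\delta T\le\epsilon$. By Proposition 3.1(iii), the instance is admissible.

*The induced map.* When $c'=\frac12$, the positive part in (11) is inactive. If the output route carries $\phi$, the entry count $U_\phi$ of the marked link then satisfies
$$U_\phi\Big(t_0+t-(1-\delta/B)\,\ell\,\phi(t/\ell)\Big)=\delta t,\qquad 0\le t\le T.$$
As $\phi$ ranges over $K$, the argument on the left ranges over all functions on $[0,T]$ that start at $t_0$ and have slopes in $[\delta/B,1]$. So $\phi\mapsto U_\phi$ is a continuous map from $K$ onto $\mathcal U$. Let $V_\phi$ be the corresponding exit count, and define
$$\Psi(\phi)(s)=\frac{V_\phi(t_0+\ell s)}{\epsilon\ell},\qquad 0\le s\le1 .$$
By the choice of units, $\Psi(\phi)\in K$, and the probe carries $\Psi(\phi)$ to the input relay.

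A continuous surjection between compact metric spaces is a quotient map. If $\Psi$ were continuous, $U\mapsto V$ would therefore be continuous on $\mathcal U$. By Lemma 4.1, $\Psi$ is discontinuous.

*Conclusion.* Take $F$ from Lemma 4.2, and give $\mathcal N_2$ the demands that realize $F$. Suppose that the instance has an equilibrium, with outputs $\phi_1,\phi_2$. Its restriction to $\mathcal N_2$ is an equilibrium for the inputs $\Psi(\phi_1),\Psi(\phi_2)$. By Theorem 3.1, $(\phi_1,\phi_2)$ solves (10), which is impossible. □

### 4.3 The set of equilibria

Theorem 4.1 shows that the hypothesis of Theorem 2.1 is sharp. Its conclusion, that the equilibria form a nonempty compact metrizable space, is sharp as well.

**Theorem 4.2** *There is a fixed acyclic network of threshold links with the following property. For every nonempty compact metrizable space $X$, some demands give an admissible instance whose set of equilibria, with the weak topology, is homeomorphic to $X$.*

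**Proof** In $\mathcal N_1$, delete the input pair, and let the first route of the output pair write on the input relay in its place. This route spends $6$ there for every feasible $h$. No new path arises, and admissibility is preserved.

The equilibria of this network correspond to those of $\mathcal N_1$ whose input equals their output. With the demands that realize $F$, the map from an equilibrium to its output is therefore a continuous bijection onto the fixed points of $F$. By compactness it is a homeomorphism.

The space $X$ embeds in $[0,1]^{\mathbb N}$. This cube embeds in $K$ if we take the $n$th coordinate as the slope on $[2^{-n},2^{-n+1}]$, $n\ge1$. So we may assume $X\subset K$. As in Robbins [16], pick $\phi_0\in X$ and put
$$F(\phi)=\phi+\operatorname{dist}(\phi,X)\,(\phi_0-\phi).$$
Since $K$ is convex and has diameter $1$, this is a continuous map of $K$ into itself. Its set of fixed points is $X$. □

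## 5 A criterion for rate-dependent link models

We now apply Theorem 4.1 to links whose travel time $\sigma(t)=\tau(t)-t$ obeys
$$\sigma'(t)=\Phi(\sigma(t),u(t)),\tag{12}$$
with $\sigma=\sigma_0$ before the first entry. Call a travel time *attainable* if $\sigma$ takes this value at some instant for some $u\in\Omega(B)$.

**Theorem 5.1** *Let $0<\sigma_0<\sigma_1$, and let $\Phi$ be Lipschitz on $[\sigma_0,\sigma_1]\times[0,B]$. Assume that, for some $C>0$ and all $\sigma,u$,*
$$\Phi(\sigma_0,0)=0,\qquad \Phi(\sigma_0,u)\ge0\ge\Phi(\sigma_1,u),\qquad 1+\Phi(\sigma,u)\ge u/C .$$
*Then (12) defines a link model. It has the equivalent properties of Theorem 4.1 if and only if $\Phi(\sigma,\cdot)$ is affine for every attainable $\sigma$.*

**Proof** The sign conditions keep the unique solution of (12) in $[\sigma_0,\sigma_1]$. Properties (A1)–(A3) follow at once, and (A4) follows from Gronwall's inequality.

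Suppose that $\Phi$ is affine in $u$ at attainable values, and hence on their closure. Let $u_k\rightharpoonup u$. The solutions $\sigma_k$ have a common Lipschitz constant, so a subsequence converges locally uniformly. The integral form of (12) passes to the limit, because $u_k$ enters it affinely with uniformly convergent coefficients. Uniqueness of the solution gives weak continuity.

Suppose instead that $\Phi(\sigma_*,\cdot)$ is not affine, and that some entry rate gives $\sigma(t_*)=\sigma_*$. By continuity there are values $v_1,v_2\in[0,B]$ with
$$\tfrac12\Phi(\sigma_*,v_1)+\tfrac12\Phi(\sigma_*,v_2)\ne\Phi\big(\sigma_*,\tfrac12(v_1+v_2)\big).$$
Keep that entry rate up to $t_*$. On $[t_*,t_*+1]$, let $u_k$ alternate between $v_1$ and $v_2$ on intervals of length $1/k$, and let it vanish afterwards. On this interval $u_k\rightharpoonup\frac12(v_1+v_2)$. By the preceding argument, $\sigma_k$ converges there to the solution of
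$$\sigma'=\tfrac12\Phi(\sigma,v_1)+\tfrac12\Phi(\sigma,v_2).$$
This solution and the solution for the limiting rate have different right derivatives at $t_*$. So the model is not weakly continuous. □

**Corollary 5.1** *For $B=1$, the equation $\sigma'=1+0.15u^4-\sigma$, started at $\sigma=1$, defines a link model that satisfies strong FIFO with modulus $0.85$. There is an admissible instance, made of two such links and of threshold links, that has no equilibrium.*

**Proof** Take $[\sigma_0,\sigma_1]=[1,1.15]$. Then $\tau'=1+\Phi\ge0.85$, and $\Phi$ is not affine in $u$. Apply Theorems 5.1 and 4.1. □

**Remark** In the model of Carey, Ge and McCartney [2], travel time is a function of a weighted average of the entry rate $u$ and the exit rate $v$:
$$\sigma(t)=f\big(\omega u(t)+(1-\omega)v(\tau(t))\big).$$
Together with $v(\tau(t))\tau'(t)=u(t)$, this gives
$$\sigma'=\frac{(1-\omega)u}{f^{-1}(\sigma)-\omega u}-1 .$$
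The denominator can vanish for some entry rates, so Definition 1.1 does not apply as it stands. However, in the instance built for Theorem 4.1, the marked links are used only by single-path pairs and receive only time translates of counts in $\mathcal U$.

Let $f$ be positive and continuously differentiable with $f'>0$, let $0<\omega<1$, and take $\omega B<\delta<B$. Fix the travel time of the first vehicle at some value in $[f(\delta),f(B)]$. While the entry rate lies in $[\delta,B]$, the travel time stays in this interval, the exit rate is at most $B/(1-\omega)$, and the right-hand side is strictly convex in $u$.

The oscillation argument of Theorem 5.1 and the last step of Lemma 4.1 show that $U\mapsto V$ is discontinuous on $\mathcal U$. With this initial condition, therefore, the model admits a network without equilibrium for every weight $0<\omega<1$.
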